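# How many half-spaces must a double projection method keep for variational inequalities without monotonicity?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double projection method of Ye and He converges for every continuous variational inequality in $\mathbb R^n$ whose dual problem is solvable, but it keeps every half-space that it generates. We allow only $m$ half-spaces, possibly aggregated, to pass from one iteration to the next. They are chosen by a deterministic rule that may consult the history of the run. For $n\ge2$, convergence of the whole sequence can be guaranteed if and only if $m\ge n$. Every rule with $m<n$ fails for some $C^\infty$ operator on a ball. With $n+1$ half-spaces there is a convergent rule that stores only $O(n^2)$ real numbers.

**Key words:** Variational inequality, dual solution, double projection method, aggregation.

**AMS subject classifications.** 90C33; 65K15

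## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality VI($F,C$) and its dual have the solution sets

$$S:=\{x\in C\mid \langle F(x),y-x\rangle\ge0\ \text{for all } y\in C\},$$
$$S_D:=\{x\in C\mid \langle F(y),y-x\rangle\ge0\ \text{for all } y\in C\}.$$

One always has $S_D\subset S$.

A double projection method finds a half-space $H_k$ that contains $S_D$ and excludes the current point $x^k$. The method of Solodov and Svaiter [1] then projects $x^k$ onto $C\cap H_k$, and it converges when $S=S_D\neq\emptyset$. If only $S_D\ne\emptyset$ is known, the classical analysis yields a convergent subsequence [2]. Ye and He [3] recovered convergence of the whole sequence by projecting onto $C\cap H_0\cap\dots\cap H_k$. Burachik and Díaz Millán [4] use the same growing intersection for point-to-set operators. Ye [5] projects onto a single half-space, but selects it from all the earlier ones.

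We ask how much of this intersection is needed. Suppose that after each projection the set just used is replaced by a larger one, described by at most $m$ half-spaces together with $C$. For $n\ge2$ we prove the following.

(a) A rule with $m=n$ gives convergence whenever $F$ is continuous and $S_D\ne\emptyset$ (Theorem 3.1).

(b) No deterministic rule with $m<n$ does so, even for $C^\infty$ operators (Theorem 4.1).

(c) The rule in (a) computes its multipliers from a growing list of past iterates. With $m=n+1$, a total of $O(n^2)$ stored numbers is enough (Theorem 3.2).

To our knowledge this threshold has not been studied before. Statement (b) concerns the iteration of [3], in which the current point is projected, and not arbitrary algorithms. We make no claim about speed; for the complexity of approximate solutions see [6].

Aggregation of cuts comes from bundle methods [7], and Yamnitsky and Levin [8] maintain $n+1$ aggregated inequalities in order to reduce volume. Our multipliers are designed to accumulate the oscillations of the iterates instead. Their construction is modelled on Doob's upcrossing proof of martingale convergence [9].

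Section 2 describes the algorithm and the two rules, Section 3 proves their convergence, and Section 4 gives the counterexamples.

## 2. Algorithm and preliminary results

Throughout, $n\ge2$. We write $P_K$ for the projection onto a closed convex set $K$, and $r(x):=x-P_C(x-F(x))$. Recall that $r$ is continuous and vanishes exactly on $S$.

**Algorithm 2.1.** Take $x^0\in C$ and $\sigma,\gamma\in(0,1)$. Put $W_0=\mathbb R^n$ and $k=0$.

*Step 1.* Stop if $r(x^k)=0$.

*Step 2.* Let $\eta_k$ be the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ with

$$\langle F(x^k)-F(x^k-\eta r(x^k)),r(x^k)\rangle\le\sigma\|r(x^k)\|^2.\tag{1}$$

Put $y^k=x^k-\eta_kr(x^k)$ and $H_k=\{z\mid\langle F(y^k),z-y^k\rangle\le0\}$.

*Step 3.* Put $K_k=C\cap W_k\cap H_k$ and $x^{k+1}=P_{K_k}(x^k)$.

*Step 4.* Choose an intersection $W_{k+1}$ of at most $m$ closed half-spaces with $K_k\subset W_{k+1}$. Increase $k$ by one and go to Step 1.

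A *rule with memory $m$* makes the choice in Step 4 as a function of $C$ and of all points and values of $F$ computed so far. Without the bound $m$, the choice $W_{k+1}=W_k\cap H_k$ is the method of [3].

In Sections 2 and 3 we fix $x^*\in S_D$. By induction $x^*\in K_k$, so Step 3 is well-defined. We assume that the algorithm does not stop, and set

$$d^k:=x^{k+1}-x^k,\qquad \phi_k(z):=\tfrac12\|z-x^k\|^2-\tfrac12\|z-x^{k+1}\|^2 .$$

The function $\phi_k$ is affine with gradient $d^k$. The letter $c$ denotes constants that may depend on the run but not on the iteration.

**Lemma 2.1.** We have $d^k\ne0$, and $\phi_k\ge\frac12\|d^k\|^2$ on $K_k$. The sequence $\{\|x^k-x^*\|\}$ is nonincreasing, and $\sum_k\phi_k(x^*)$ and $\sum_k\|d^k\|^2$ are finite. If $\{x^k\}$ converges, its limit belongs to $S$.

*Proof.* The bound on $\phi_k$ is the usual projection inequality. At $z=x^*$ it gives the monotonicity and, by telescoping, both sums. By [3, Lemma 2.8] and $x^{k+1}\in H_k$,

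$$(1-\sigma)\eta_k\|r(x^k)\|^2\le\langle F(y^k),x^k-y^k\rangle\le\|F(y^k)\|\,\|d^k\|.$$

Hence $d^k\neq0$ and, as $\{y^k\}$ is bounded, $\eta_k\|r(x^k)\|^2\to0$. Suppose $x^k\to\bar x$ with $r(\bar x)\ne0$. For some power $\eta$ of $\gamma$, (1) holds strictly at $\bar x$, and therefore near $\bar x$. Then $\inf_k\eta_k>0$, a contradiction. □

Both of our rules have the following form. Fix unit vectors $v^1,\dots,v^m$. Let $s^k,t^k\in\mathbb R^n$ be determined by $x^0,\dots,x^{k+1}$, with $\|t^k\|\le1$. Put $L_k=\max_{l\le k}\|s^l\|$, $A_i^0=0$ and

$$A_i^{k+1}=A_i^k+\big(2L_k-\langle v^i+t^k,s^k\rangle\big)\phi_k,\qquad W_{k}=\{z\mid A_i^{k}(z)\ge0,\ 1\le i\le m\}.\tag{2}$$

**Lemma 2.2.** Formula (2) defines a rule with memory $m$. If $\{s^k\}$ is bounded, then

$$\sum_{l<k}\langle v^i+t^l,s^l\rangle\langle d^l,z-x^*\rangle\le c\quad\text{for all } i,\ k\text{ and } z\in[x^k,x^{k+1}].\tag{3}$$

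*Proof.* The multiplier of $\phi_k$ is nonnegative, so $K_k\subset W_{k+1}$. Thus $x^k$ and $x^{k+1}$ lie in $W_k$, and $A_i^k(z)\ge0$. Since $\phi_l(z)=\phi_l(x^*)+\langle d^l,z-x^*\rangle$, the left side of (3) is at most

$$2\sum_{l<k}L_l\phi_l(z)+2\sum_{l<k}L_l\phi_l(x^*).$$

The second term is bounded by Lemma 2.1. As $\{L_l\}$ is nondecreasing, summation by parts bounds the first by $\sup_lL_l\cdot\sup_l\|z-x^l\|^2$. □

The vectors $s^k$ are built from *windows*. A window has an opening time $a$, a closing time $b$ with $a\le b\le\infty$, and a weight $\omega>0$. Only finitely many windows will open at each time. Define

$$s^k=\sum_{\text{windows with }a\le k<b}\omega\,(x^k+x^{k+1}-2x^a),\qquad M_k=I+\sum_{l<k}s^l(d^l)^T,$$

$$Q_k=I+\sum_{\text{windows with }b<k}\omega\,(x^b-x^a)(x^b-x^a)^T .$$

The symmetric matrices $Q_k$ are nondecreasing. So are their eigenvalues $1\le\lambda_1^k\le\dots\le\lambda_n^k$, as functions of $k$. Let $V$ be the subspace of all $u$ with $\sup_k\langle u,Q_ku\rangle<\infty$. If $\{Q_k\}$ is unbounded, let $i_*$ be the least $i$ with $\lambda_i^k\to\infty$, and write $\lambda_*^k:=\lambda^k_{i_*}$.

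**Lemma 2.3.** For all $u$ and $k$, $\langle u,M_ku\rangle\ge\langle u,Q_ku\rangle\ge\|u\|^2$.

*Proof.* We have

$$\langle u,x^l+x^{l+1}-2x^a\rangle\langle u,d^l\rangle=\langle u,x^{l+1}-x^a\rangle^2-\langle u,x^l-x^a\rangle^2.$$

So a window with $a\le k$ contributes $\omega\langle u,x^{\min\{b,k\}}-x^a\rangle^2$ to $\langle u,M_ku\rangle$. □

**Lemma 2.4.** Let $\{Q_k\}$ be unbounded, $k_j\to\infty$ and $u^j\to u$. If $\langle u^j,Q_{k_j}u^j\rangle=o(\lambda_*^{k_j})$, then $u\in V$.

*Proof.* Let $\hat u^j$ be the projection of $u^j$ onto the span of the first $i_*-1$ eigenvectors of $Q_{k_j}$. Then $\lambda_*^{k_j}\|u^j-\hat u^j\|^2\le\langle u^j,Q_{k_j}u^j\rangle$, so $\hat u^j\to u$. The first $i_*-1$ eigenvalues are bounded. Hence $\langle\hat u^j,Q_k\hat u^j\rangle\le\langle\hat u^j,Q_{k_j}\hat u^j\rangle\le c$ whenever $k_j\ge k$. Let $j\to\infty$ with $k$ fixed. □

With $n+1$ vectors $v^i$, inequality (3) can bound all of $M_k(z-x^*)$. With $n$ vectors we work in a hyperplane, and use $t^k$ to control the remaining direction from each side in turn.

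**Rule 2.1** (memory $n$). Fix a unit vector $e$ and put $E=e^\perp$. Let the unit vectors $v^1,\dots,v^n$ be the vertices of a regular simplex in $E$ centred at $0$. Then

$$\max_i\langle v^i,g\rangle\ge\|P_Eg\|/n\quad\text{for all } g\in\mathbb R^n.\tag{4}$$

*Windows.* Enumerate as $(U_\nu,U'_\nu)$, $\nu\ge1$, all pairs of open balls with rational centres and radii. A window of type $\nu$ has weight $2^{-\nu}$. It opens at the first $a\ge\nu$ with $x^a\in U_\nu$ after the previous window of this type, if any, has closed. It closes at the first $b>a$ with $x^b\in U'_\nu$.

*Auxiliary quantities.* By Lemma 2.3, $M_k$ is invertible and $\langle M_k^{-T}e,e\rangle>0$. So there are unique $p^k\in\mathbb R^n$ and $\mu_k\in\mathbb R$ with

$$M_k^Tp^k=\mu_ke,\qquad\langle p^k,e\rangle=1.$$

They satisfy $\mu_k=\langle p^k,M_kp^k\rangle\ge\|p^k\|^2\ge1$. Put also

$$\Theta_k=\sum_{i=1}^n2^{-\lfloor\log_8\lambda_i^k\rfloor}.$$

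This sequence is nonincreasing, and $\Theta_0=n$.

*Phases.* Set $w^0=0\in\mathbb R^n$, $\psi_0=0$ and $k_{-2}=k_0=0$. Phase $j\geq0$ begins at time $k_j$. When an even phase $j$ begins, set

$$\kappa_j=\kappa_{j+1}=\frac{2^{-j}+\Theta_{k_{j-2}}-\Theta_{k_j}}{32n^2}.$$

For every phase put $R_j=\mu_{k_j}+2(1+|\psi_{k_j}|)/\kappa_j$. Let $k_{j+1}\le\infty$ be the first $k>k_j$ with $\sqrt{\mu_k}\ge R_j$. For $k_j\le k<k_{j+1}$ define

$$\varepsilon_k=\frac{(-1)^j\kappa_j}{\max\{R_j,\sqrt{\mu_{k+1}}\}},\qquad t^k=w^k+\varepsilon_kp^k,$$
$$w^{k+1}=t^k-\varepsilon_kp^{k+1},\qquad \psi_{k+1}=\psi_k+\varepsilon_k(\mu_{k+1}-\mu_k),$$

and apply (2).

Once $x^{k+1}$ is known, one computes $s^k$, $M_{k+1}$, $\varepsilon_k$ and $t^k$ in this order. The requirement $\|t^k\|\le1$ is part of the next lemma.

**Lemma 2.5.** Rule 2.1 has the following properties.

(a) $w^k\in E$, and $\|w^k\|,\|t^k\|\le1/(2n)$.

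(b) $\sum_{l<k}\langle t^l,s^l\rangle d^l=M_k^Tw^k+\psi_ke$.

(c) If $k=k_{j+1}<\infty$, then $(-1)^j\psi_k\ge\frac12\kappa_j\sqrt{\mu_k}$.

*Proof.* (a) We have $w^{k+1}-w^k=\varepsilon_k(p^k-p^{k+1})\in E$. Let $k_j\le k<k_{j+1}$. Then $\|p^k\|<R_j$, and $\varepsilon_l=(-1)^j\kappa_j/R_j$ for $k_j\le l<k$. Telescoping gives $\|w^k-w^{k_j}\|\le2\kappa_j$. The vectors $\varepsilon_kp^k$ and $\varepsilon_kp^{k+1}$ have norm at most $\kappa_j$. So $t^k$ and $w^{k+1}$ lie within $4\kappa_j$ of $w^{k_j}$. Finally,

$$\sum_j\kappa_j\le\frac{2(4/3+n)}{32n^2}\le\frac1{8n}.$$

(b) Since $t^k=w^k+\varepsilon_kp^k=w^{k+1}+\varepsilon_kp^{k+1}$,

$$\langle t^k,s^k\rangle d^k=M_{k+1}^Tt^k-M_k^Tt^k=M_{k+1}^Tw^{k+1}-M_k^Tw^k+(\psi_{k+1}-\psi_k)e.$$

Now sum over the iterations.

(c) From $\sqrt{\mu_k}\ge R_j\ge\mu_{k_j}$ we get

$$(-1)^j(\psi_k-\psi_{k_j})=\kappa_j\Big(\frac{\mu_{k-1}-\mu_{k_j}}{R_j}+\frac{\mu_k-\mu_{k-1}}{\sqrt{\mu_k}}\Big)\ge\kappa_j(\sqrt{\mu_k}-1).$$

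The claim follows because $\kappa_j\le1$ and $\kappa_j\sqrt{\mu_k}\ge2(1+|\psi_{k_j}|)$. □

**Rule 2.2** (memory $n+1$). Let the unit vectors $v^1,\dots,v^{n+1}$ be the vertices of a regular simplex centred at $0$. Apply (2) with $t^k=0$ and the following windows.

For every $k$ there is a window of type $0$ with $a=k$, $b=k+1$ and weight $1/\|d^k\|$.

For $1\le i\le n$, the first window of type $i$ opens at time $0$. A window of type $i$ that opens at $a$ has radius $\delta=(\lambda_i^a)^{-1/4}$ and weight $1/\delta$. It closes at the first $b\ge a$ with

$$\|x^{b+1}-x^a\|>\delta\quad\text{or}\quad\lambda_i^b\ge2\lambda_i^a,$$

and the next window of type $i$ opens at $b+1$.

Here $\|s^k\|\le2n+1$. The rule stores the functions $A_i^k$, the matrix $Q_k$, the number $L_k$ and the data of $O(n)$ windows. These are $O(n^2)$ numbers.

## 3. Convergence analysis

**Theorem 3.1.** Let $F$ be continuous and $S_D\ne\emptyset$. Then every infinite sequence generated by Algorithm 2.1 with Rule 2.1 converges to a solution of VI($F,C$).

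*Proof.* The sequence $\{x^k\}$ is bounded, hence so is $\{s^k\}$. For $z\in[x^k,x^{k+1}]$ write

$$u=z-x^*,\qquad\zeta=\langle e,u\rangle,\qquad g=M_ku.$$

By Lemma 2.5(b), inequality (3) reads $\langle v^i,g-u\rangle+\langle w^k,g\rangle+\psi_k\zeta\le c$. Maximizing over $i$ and using (4) and Lemma 2.5(a), we obtain

$$\frac1{2n}\|P_Eg\|+\psi_k\zeta\le c.\tag{5}$$

Moreover $u-\zeta p^k\in E$ and $\langle p^k,g\rangle=\mu_k\zeta$. By Lemma 2.3,

$$\langle u,Q_ku\rangle\le\langle u,g\rangle\le\big(\|u\|+|\zeta|\sqrt{\mu_k}\big)\|P_Eg\|+\mu_k\zeta^2.\tag{6}$$

We claim that some accumulation point $\hat x$ of $\{x^k\}$ satisfies $\hat x-x^*\in V$. If $\{Q_k\}$ is bounded, then $V=\mathbb R^n$. So assume that it is unbounded.

Suppose first that some phase never ends. Then $\{\mu_k\}$ and $\{\psi_k\}$ are bounded. By (5), (6) and the monotonicity of $\{Q_k\}$,

$$\langle x^l-x^*,Q_k(x^l-x^*)\rangle\le c\quad\text{for all } l\ge k.\tag{7}$$

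Hence the claim holds for every accumulation point.

Suppose next that every phase ends. For infinitely many even $j$, the integer $\lfloor\log_8\lambda_*^k\rfloor$ increases between $k=k_{j-2}$ and $k=k_j$. For each such $j$,

$$32n^2\kappa_j\ge\Theta_{k_{j-2}}-\Theta_{k_j}\ge(\lambda_*^{k_j})^{-1/3}.\tag{8}$$

By Lemma 2.5(c), $\psi_k$ is positive at $k=k_{j+1}$ and negative at $k=k_{j+2}$. At both times $|\psi_k|\ge\frac12\kappa_j\sqrt{\mu_k}$. There are two possibilities.

(i) At one of these two times, $z=x^k$ satisfies $\psi_k\zeta\ge0$. Then (5) gives $\|P_Eg\|\le c$ and $|\zeta|\sqrt{\mu_k}\le c/\kappa_j$.

(ii) Otherwise $\langle e,x^k-x^*\rangle$ has opposite signs at the two times. Then $\zeta=0$ for some $k\ge k_{j+1}$ and some $z\in[x^k,x^{k+1}]$. Again (5) gives $\|P_Eg\|\le c$.

Call the resulting point $z^j$. In both cases (6) and (8) yield

$$\langle z^j-x^*,Q_{k_j}(z^j-x^*)\rangle\le c\,\kappa_j^{-2}=O\big((\lambda_*^{k_j})^{2/3}\big).$$

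Since $d^k\to0$, a subsequence of the points $z^j$ tends to an accumulation point $\hat x$ of $\{x^k\}$. Lemma 2.4 now proves the claim.

Put $\hat u=\hat x-x^*\in V$, and suppose that $\tilde x\ne\hat x$ is another accumulation point. By Lemma 2.1 both points have the same distance from $x^*$, so

$$\langle\hat u,\hat x-\tilde x\rangle=\tfrac12\|\hat x-\tilde x\|^2>0.$$

Choose $\nu$ such that $\hat x\in U_\nu$, $\tilde x\in U'_\nu$, and $\langle\hat u,z-z'\rangle\ge\frac14\|\hat x-\tilde x\|^2$ for all $z\in U_\nu$, $z'\in U'_\nu$. Infinitely many windows of type $\nu$ close, and each adds at least $2^{-\nu}\|\hat x-\tilde x\|^4/16$ to $\langle\hat u,Q_k\hat u\rangle$. This contradicts $\hat u\in V$. Thus $x^k\to\hat x$, and $\hat x\in S$ by Lemma 2.1. □

**Theorem 3.2.** Let $F$ be continuous and $S_D\ne\emptyset$. Then every infinite sequence generated by Algorithm 2.1 with Rule 2.2 converges to a solution of VI($F,C$).

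*Proof.* Now $\max_i\langle v^i,g\rangle\ge\|g\|/n$ for all $g$. So (3) gives $\|M_k(x^k-x^*)\|\le c$, and (7) follows from Lemma 2.3. If $\{Q_k\}$ is bounded, the windows of type $0$ give $\sum_k\|d^k\|\le\sup_k\operatorname{tr}Q_k<\infty$, and we are done by Lemma 2.1.

Otherwise consider the windows of type $i_*$. All of them close, and their radii are nonincreasing and tend to $0$. For such a window, let $\Delta=x^{b+1}-x^a$ be the difference between consecutive opening points. The points $x^a,\dots,x^b$ lie within $\delta$ of $x^a$. By Lemma 2.1 it therefore suffices to show that $\sum\|\Delta\|<\infty$.

If $\|\Delta\|\le\delta$, the window closed because $\lambda_*$ doubled. The next radius is then at most $2^{-1/4}\delta$. So these windows contribute a finite sum.

If $\|\Delta\|>\delta$, then (7) gives

$$\langle\Delta,Q_a\Delta\rangle/\|\Delta\|^2\le4c\,(\lambda_*^a)^{1/2}.$$

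By Lemma 2.4, all accumulation points of these directions $\Delta/\|\Delta\|$ lie in $V$. Also $\|d^b\|\le\|\Delta\|+\delta\le2\|\Delta\|$. Hence, with finitely many exceptions,

$$\frac{\|\Delta\|}2\le\frac{\|P_V\Delta\|^2}{\|\Delta\|}\le\frac{2\|P_V(x^b-x^a)\|^2}{\delta}+\frac{4\|P_Vd^b\|^2}{\|d^b\|}.$$

The right sides have sum at most $4\sup_k\operatorname{tr}(P_VQ_kP_V)$, which is finite by the definition of $V$. □

**Remark 3.1.** If Step 3 may use only original half-spaces $H_l$, it is enough to retain $n^2$ of them. Compute the functions $A_i^k$ of Rule 2.1 on the side, and suppose that they are nonnegative on $C\cap W_k$. Then the convex set $C\cap\{A_i^{k+1}<0\}$ does not meet $W_k\cap H_k$. The half-spaces defining $W_k\cap H_k$ all contain $x^*$. By Helly's theorem, the intersection of at most $n$ of them already misses that convex set. Retain these for each $i$. Then (3) and the proof of Theorem 3.1 are unchanged. We do not know whether $O(n)$ original half-spaces suffice, or whether memory $n$ can be combined with bounded storage.

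## 4. Counterexamples

The idea is that $n-1$ half-spaces always leave a free direction tangent to a sphere about $x^*$. We let the iterates turn through a fixed angle in that direction, and repeat this in thinner and thinner shells.

Put $\rho_j=1+2^{-j}$ for $j\ge-1$. For $j\ge0$, choose a smooth function $\beta_j\ge0$ with compact support in $(\rho_{j+1},\rho_j)$ and $\int\beta_j(\rho)\rho^{-1}d\rho=\pi/4$. On the Euclidean plane $\mathbb C$ define

$$f_j(z)=(-1+\mathrm i\beta_j(|z|))z .$$

**Lemma 4.1.** Fix $j\ge0$ and $\delta>0$. The following holds for all sufficiently small $\epsilon>0$. Let $z_0\in[\rho_j-\epsilon,\rho_j]$, and suppose that for $0\le l<N$

$$|z_l|>\rho_{j+1},\qquad z_{l+1}=z_l+h_lf_j\big(z_l+h_l'f_j(z_l)\big),\qquad h_l,h_l'\in(0,\epsilon].$$

Then

(a) $\langle z_{l+1}-z_l,z_N-z_{l+1}\rangle\ge0$ for all $l<N$;

(b) $z_N\in Z:=\operatorname{conv}(\{z_0\}\cup\{z\mid|z|\le\delta\})+\mathrm i[0,\infty)$;

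(c) if $|z_N|\le\rho_{j+1}$, then $|z_N-z_0|\ge1/2$.

*Proof.* Let $\Gamma'=f_j(\Gamma)$ with $\Gamma(0)=\rho_j$, and put $T=\log\rho_j$. On $[0,T]$ the modulus $|\Gamma(t)|=\rho_j\exp(-t)$ falls to $1$, while the argument is nondecreasing from $0$ to $\pi/4$. Therefore

$$\langle\Gamma'(t),\Gamma(t')-\Gamma(t)\rangle\ge|\Gamma(t)|\big(|\Gamma(t)|-|\Gamma(t')|\big)\ge t'-t\quad(0\le t\le t'\le T).\tag{9}$$

Put $t_l=h_0+\dots+h_{l-1}$. The field $f_j$ is smooth and Lipschitz, and the local error of the recursion is $O(\epsilon h_l)$. The discrete Gronwall inequality gives, uniformly while $t_l\le T$,

$$z_l=\Gamma(t_l)+O(\epsilon),\qquad (z_{l+1}-z_l)/h_l=\Gamma'(t_{l+1})+O(\epsilon).$$

As $|z_l|>\rho_{j+1}>1$ for $l<N$, this forces $t_N<T$ for small $\epsilon$. Summing the second estimate, we get

$$z_N-z_{l+1}=\Gamma(t_N)-\Gamma(t_{l+1})+O(\epsilon)(t_N-t_{l+1}).$$

By (9), the product in (a) is at least $h_l(1-O(\epsilon))(t_N-t_{l+1})\ge0$.

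Since $\beta_j$ vanishes near $\rho_j$, there is $t_*>0$, independent of small $\epsilon$, such that $t_N\le t_*$ implies $z_N\in[0,z_0]\subset Z$. For $t\in[t_*,T]$ we have $0\le\operatorname{Re}\Gamma(t)\le\rho_j\exp(-t_*)$ and $\operatorname{Im}\Gamma(t)\ge0$. So $Z$ contains a disc about $\Gamma(t)$ whose radius is independent of $t$ and of small $\epsilon$. This proves (b).

In (c), $\Gamma(t_N)$ has argument $\pi/4$, so $\operatorname{Im}z_N\ge2^{-1/2}-O(\epsilon)\geq 1/2$. □

**Theorem 4.1.** Let $n\ge2$, $C=\{x\mid\|x\|\le3\}$, $\|x^0\|=2$ and $\sigma,\gamma\in(0,1)$. For every rule with memory $n-1$ there is a Lipschitz $C^\infty$ operator $F$ with $0\in S_D$ for which Algorithm 2.1 generates an infinite sequence that does not converge.

*Proof.* We take

$$F(x)=\alpha(\|x\|)\Big(x-\sum_{j\ge0}\beta_j(\|x\|)J_jx\Big),$$

where $\alpha\ge0$ and the $J_j$ are skew-symmetric matrices of norm at most $1$. Then $\langle F(x),x\rangle\ge0$, so $0\in S_D$.

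*Choice of $\alpha$.* Put $\delta_j=1/(1+\max_{i\le j}\|\beta_i\|_\infty)$. Take $\epsilon_j<2^{-j-2}$ so small that Lemma 4.1 holds for $j$ and $\delta_j$, and that all $\beta_i$ with $i\ne j$ vanish on

$$I_j:=[\rho_{j+1}-\epsilon_j,\rho_j+\epsilon_j].$$

Let $\chi_j\ge0$ be smooth and positive exactly on $(\rho_{j+2},\rho_{j-1})$, and put $\alpha=\sum_{j\ge0}c_j\chi_j$ with $c_j>0$. The maps $\chi_j(\|x\|)(x-\sum_i\beta_i(\|x\|)J_ix)$ are smooth and compactly supported, with derivative bounds independent of the matrices. So if the $c_j$ are small and decrease fast enough, then for every choice of the matrices $F$ is $C^\infty$, has Lipschitz constant at most $\min\{\sigma,1/4\}$, and satisfies

$$0<2\alpha(\|x\|)\le\epsilon_j,\qquad\|F(x)\|\le\min\{\epsilon_j,\epsilon_{j+1}\}\qquad\text{when }\|x\|\in I_j.\tag{10}$$

Let $1<\|x^k\|\le2$. Then $r(x^k)=F(x^k)\ne0$, $\eta_k=1$ and $y^k=x^k-F(x^k)$. Since $\|F(y^k)-F(x^k)\|\le\frac14\|F(x^k)\|$,

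$$P_{H_k}(x^k)=x^k-\tau_kF(y^k),\qquad\tau_k=\frac{\langle F(y^k),F(x^k)\rangle}{\|F(y^k)\|^2}\in[\tfrac23,\tfrac43].\tag{11}$$

The length of this step lies between $\frac12\|F(x^k)\|$ and $\|F(x^k)\|$.

*Choice of the matrices.* Let $k_j$ now denote the first index with $\|x^{k}\|\le\rho_j$. Assume that $J_0,\dots,J_{j-1}$ have been chosen so that

- $k_j$ is finite and $\|x^{k_j}\|\ge\rho_j-\epsilon_j$;
- the run up to $x^{k_j}$ and $W_{k_j}$ does not depend on the other matrices;
- every $H_l$ with $l<k_j$ contains the ball of radius $\delta_j$ about $0$.

This holds for $j=0$. By Step 4, $W_{k_j}$ contains that ball and the point $x^{k_j}$.

A system of $n-1$ homogeneous linear inequalities on a space of dimension $n-1$ has a nonzero solution: solve $n-2$ of them as equations, and then choose the sign. Hence there is a unit vector $q\perp x^{k_j}$ with

$$W_{k_j}+[0,\infty)q\subset W_{k_j}.$$

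Identify the plane spanned by $x^{k_j}$ and $q$ with $\mathbb C$, so that $x^{k_j}>0$ and $q=\mathrm i$. Let $J_j$ be multiplication by $\mathrm i$ on this plane and zero on its orthogonal complement. At points of the plane with norm in $I_j$ we have $F=-\alpha f_j$.

We show by induction that $x^{k+1}=P_{H_k}(x^k)$ for $k\ge k_j$, as long as $\|x^k\|>\rho_{j+1}$. Put $x^+=P_{H_k}(x^k)$. By (10), (11) and the induction hypothesis, the points $x^{k_j},\dots,x^k,x^+$ form a sequence as in Lemma 4.1. Part (b) gives $x^+\in W_{k_j}$. For $k_j\le l<k$ we have

$$H_l=\{z\mid\langle x^{l+1}-x^l,z-x^{l+1}\rangle\ge0\},$$

so part (a) gives $x^+\in H_l$. Also $\|x^+\|\le\|x^k\|$, because $0\in H_k$. Whatever the rule has chosen in Step 4, it follows that

$$x^+\in C\cap W_{k_j}\cap H_{k_j}\cap\dots\cap H_k\subset K_k\subset H_k.$$

Therefore $x^{k+1}=x^+$.

While $\rho_{j+1}<\|x^k\|\le\rho_j$, the step lengths are bounded below by a positive number. So $k_{j+1}<\infty$ by Lemma 2.1, and $\|x^{k_{j+1}}\|\ge\rho_{j+1}-\epsilon_{j+1}$ by (10). During these iterations $F$ is evaluated only at points with norm in $I_j$, so no later matrix is involved. Each new $H_k$ contains the ball about $0$ of radius

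$$\frac{\langle F(y^k),y^k\rangle}{\|F(y^k)\|}\ge\frac{\|y^k\|}{1+\|\beta_j\|_\infty}\ge\delta_j\ge\delta_{j+1}.$$

Thus the three assumptions hold for $j+1$, and all matrices are defined. By Lemma 4.1(c), $\|x^{k_{j+1}}-x^{k_j}\|\ge1/2$ for every $j$. □

By Theorems 3.1 and 4.1, the least memory that guarantees convergence in Algorithm 2.1 is exactly $n$. The last example shows that simply keeping the most recent half-spaces fails for every $m$.

**Example 4.1.** Let $W_{k+1}$ be the intersection of the last $m$ half-spaces $H_l$. Take $C=\{z\in\mathbb C\mid|z|\le3\}$, $x^0=2$, $\epsilon=1/(m+2)$ and

$$F(z)=-\mathrm i\,\epsilon\max\{|z|-1,0\}\,z.$$

This is a nonnegative scalar function times a skew-symmetric map. Hence $F$ is quasimonotone and $0\in S_D$.

Put $\alpha_k=\epsilon(|x^k|-1)$, and suppose that $0<\alpha_k\le\epsilon$. The left side of (1) is nonpositive for $\eta=1$. So $y^k=(1+\mathrm i\alpha_k)x^k$ and $H_k=\{z\mid\langle\mathrm iy^k,z\rangle\ge0\}$. The projection onto $H_k$ is $x^k/(1-\mathrm i\alpha_k)$, which advances the argument by $\arctan\alpha_k\le\epsilon$. As $m\epsilon<\pi$, this point lies in all retained half-spaces and equals $x^{k+1}$.

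It follows that $\alpha_k\ge\alpha_{k+1}\ge\alpha_k(1-\epsilon\alpha_k)>0$, and hence $\sum_k\alpha_k=\infty$. The iterates wind around the unit disc infinitely often and do not converge.
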